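# What Is the Spectrum of a Wide Convolutional Network on General Data? Exact Asymptotics with Overlapping Patches and Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Cagnetta, Favero and Wyart found that the spectrum of an infinitely wide deep convolutional network splits into sectors, one per layer, whose decay is set by the dimension of the receptive fields. Their theorem requires nonoverlapping patches, no pooling and uniform data on a product of spheres, and it leaves the prefactors undetermined. We remove these three restrictions and compute the prefactors. For ReLU networks of any depth, with overlapping filters and average pooling at any layer, we prove an asymptotic equivalent for the ordered eigenvalues of the tangent and random feature kernels. It holds for every input density on the product of spheres and, under a moment condition, for every density on $\mathbb R^d$. For Gibbs distributions on the product of spheres we obtain the equivalent sector by sector. In the original setting, this gives the prefactor of individual eigenvalues and shows that it is the same along all directions with nonzero components. We conclude by computing the optimal teacher-student learning curve with noisy labels, including its constant.

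## 1 Introduction

A very wide network trained in the lazy regime behaves as a kernel method (Jacot et al., 2018). The number of examples it needs is then governed by the eigenvalues of an integral operator, which depends on both the architecture and the data distribution. For convolutional neural networks (CNNs), these eigenvalues measure what locality and pooling contribute to learning.

Cagnetta, Favero and Wyart (2023), henceforth CFW, studied deep CNNs whose computational graph is a tree, with inputs uniform on a product of spheres. The eigenfunctions are then products of spherical harmonics, labelled by a vector of degrees $\mathbf k$. Their main theorem assigns each label to a layer $l$ and gives the decay $\|\mathbf k\|^{-2\nu-d_{\rm eff}(l)}$. Here $d_{\rm eff}(l)$ is the effective dimension of a receptive field, and $\nu$ is a smoothness exponent. CFW observed numerically that their predictions survive with overlapping patches and with Gaussian or hypercube inputs. They left pooling as an open problem.

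Each of these changes destroys the harmonic eigenbasis. In this paper we compute the asymptotics of the spectrum without using one.

### 1.1 Our contributions

**Spectrum of convolutional kernels (Theorem 3.1).** We prove that

$$\lambda_n\sim(\mathcal A_L/n)^{1+2\nu/d_{\rm eff}(L)}$$

with an explicit constant $\mathcal A_L$, where $\sim$ means that the ratio tends to one. Filters may overlap and every layer may pool. The input density may be discontinuous, unbounded, or zero on large sets. For correlated pixels with a Gibbs law on the product of spheres, each sector obeys a law of the same form, with its own dimension and constant.

**Individual eigenvalues (Corollary 3.2).** In the setting of CFW we determine the prefactor of $\|\mathbf k\|^{-2\nu-d_{\rm eff}(l)}$. For patches of size at least three, their theorem contains an unspecified function of the direction of $\mathbf k$. We show that this function is constant. For patches of size two, we show that their statement needs a restriction on the direction.

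**Learning curves (Corollary 4.1).** We obtain the exact asymptotic Bayes error for noisy teachers and a lower bound for noiseless ones. At a fixed receptive field, pooling changes the constant but not the exponent.

### 1.2 Related work

Shallow convolutional kernels were analysed by Favero et al. (2021) and Misiakiewicz & Mei (2022). Bietti (2022) treats pooling with polynomial kernels in the upper layers, and Xiao (2022) considers a limit of diverging dimension. Apart from CFW, the closest work on deep ReLU CNNs is Geifman et al. (2022). It allows overlapping filters and a final global pooling, and gives upper and lower eigenvalue bounds with different exponents for uniform data on a product of spheres.

General data distributions are better understood for fully-connected networks. Li et al. (2024) extend the decay rate of Bietti & Bach (2021) to a class of Riemann-integrable densities. Velikanov & Yarotsky (2021) obtain leading constants from the theory of Birman & Solomyak (1970); see also Widom (1963). That theory concerns kernels whose leading singularity lies on the diagonal. A convolutional kernel is also singular, with the same exponent, wherever two inputs agree on a single receptive field. Our main task is to control these additional singularities.

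We borrow piecewise polynomial approximation and perturbation of counting functions from Birman and Solomyak, and the trace method from Grenander & Szegő (1958). Power series of compositional kernels were used by Daniely et al. (2016) and Liang & Tran-Bach (2020).

## 2 Notation and setup

Pixels take values in $\mathbb R^s$ and have positions in $\mathbb Z^q$ or in a discrete torus.

**Definition 2.1 (CNN with $L$ hidden layers).** Fix nonempty finite sets of positions $R_1,I_1,\dots,I_L$, with $|I_l|\ge2$ for $l<L$. The receptive fields are $R_{l+1}=R_l+I_l$. On a torus, we assume that no $R_l$ with $l\le L$ is invariant under a nonzero translation. The input is $x\in(\mathbb R^s)^{R_{L+1}}=\mathbb R^d$. The *window* of a signal $z$ at layer $l$ and position $i$ is $z_{l,i}=(z_{u+i})_{u\in R_l}$.

For $i\in I_l$, fix nonzero vectors $A^l_i$ with nonnegative entries. With $H$ channels and standard Gaussian weights $\theta$, the neurons are

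$$f^{(1)}_c(z)=\sqrt2\,(\theta^{(1)}_c\cdot z)_+,\qquad f^{(l+1)}_c(z)=\sqrt2\,\Big(\frac1{\sqrt H}\sum_{c'=1}^H\sum_{i\in I_l}(\theta^{(l+1)}_{c,c'}\cdot A^l_i)\,f^{(l)}_{c'}(z_{l,i})\Big)_+ .$$

The output is the expression inside the large brackets for $l=L$.

The $A^l_i$ are the columns of a pooling matrix. We set $G^l_{ij}=A^l_i\cdot A^l_j$, and extend $A^l$ and $G^l$ by zero outside $I_l$. A layer without pooling has diagonal $G^l$, and global average pooling makes all entries of $G^L$ equal. The positions of layer $l$ in the whole network form the set $\mathcal I_l=I_l+\dots+I_L$. The networks of CFW have $R_1=\{0\}$, disjoint windows and $G^l=\mathrm{Id}/|I_l|$.

We consider two input spaces, and abbreviate $D_l=d_{\rm eff}(l)=\dim M_l$.

- **Spherical inputs** ($s\ge2$). Every pixel has norm one. Then $M_l=(\mathbb S^{s-1})^{R_l}$ and $D_l=(s-1)|R_l|$.
- **Euclidean inputs** ($s|R_1|\ge2$). There is no normalisation. Then $M_l$ is the unit sphere of $(\mathbb R^s)^{R_l}$ and $D_l=s|R_l|-1$.

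In both cases $1\le D_1<\dots<D_L$. When the layer is understood, we write $x_{l,i}=r_iz_i$ with $z_i\in M_l$ and $r_i>0$. For spherical inputs $r_i=1$. Let $\mathfrak m(z)$ be the smallest norm of a first-layer window used by the network on $z$. The input law $\mu$ satisfies one of two hypotheses.

**(A)** At layer $L$, each $z_i$ has a density on $M_L$. For $i\ne j$, the conditional law of $z_i$ given $z_j$ almost surely has no atoms. Moreover $\mathbb E[|x|^3/\mathfrak m(x)]<\infty$.

**(B)** The inputs are spherical and $d\mu=e^{-\Phi}d\mu^0$, where $\Phi$ is $C^2$ and $\mu^0$ makes the pixels independent with arbitrary densities.

The first two conditions of (A) hold, at every layer, whenever $\mu$ has a density. Indeed, window $i$ contains a pixel outside window $j$. The moment condition is automatic for spherical inputs, so (B) implies (A). It also holds for every nondegenerate Gaussian and for the uniform law on $[0,1]^d$.

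## 3 Convolutional kernels and their spectra

Let $\kappa_0(t)=1-\frac1\pi\arccos t$ and $\kappa_1(t)=t\kappa_0(t)+\frac1\pi\sqrt{1-t^2}$. The infinite-width kernels follow the usual recursion (Arora et al., 2019), which we take as their definition. Start from $\Sigma_1(z,z')=\Theta_1(z,z')=z\cdot z'$. Put $e_l(z,z')=\sqrt{\Sigma_l(z,z)\Sigma_l(z',z')}$ and $\rho_l=\Sigma_l/e_l$. Then

$$\Sigma_{l+1}(z,z')=\sum_{i,j}G^l_{ij}\,[e_l\kappa_1(\rho_l)](z_{l,i},z'_{l,j}),$$

$$\Theta_{l+1}(z,z')=\Sigma_{l+1}(z,z')+\sum_{i,j}G^l_{ij}\,[\Theta_l\kappa_0(\rho_l)](z_{l,i},z'_{l,j}).$$

We treat the random feature kernel (RFK) and the neural tangent kernel (NTK) together:

| | $\mathcal K$ | $\nu$ | $b_l$ |
|---|---|---|---|
| RFK | $\Sigma_{L+1}$ | $3/2$ | $e_l$ |
| NTK | $\Theta_{L+1}$ | $1/2$ | $\Theta_l\rho_l$ |

Let $T$ be the integral operator of $\mathcal K$ on $L^2(\mu)$. Eigenvalues $\lambda_n$ are listed in decreasing order with multiplicity.

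Under (B), let $P_l$ be the orthogonal projection onto the closed span of the functions of a single window of layer $l$, with $P_0=0$. The *$l$-th sector* of $T$ is the diagonal block

$$T_l=(P_l-P_{l-1})\,T\,(P_l-P_{l-1}).$$

In the setting of CFW, $T$ is block diagonal and these are their sectors. The constant in our theorem has three ingredients.

**Geometry.** The function $\mathrm d=\sqrt{1-\rho_l^2}$ is a pseudometric on $M_l$. Lemma A.2 gives an open set $M_l^\circ$ of full measure on which $\mathrm d$ induces a Riemannian metric, with volume $\mathrm{vol}$. We group the points of $M_l^\circ$ at distance zero into *fibres*, which are at most countable. Fibres with several points arise from $z\mapsto-z$ in the first layer and from symmetries of the pooling. Let $\mathcal M_l$ be the metric space of fibres, with Hausdorff measure $\mathcal H^{D_l}$.

**Data.** For $i\in\mathcal I_l$, let $\mu_i=\mathbb E[r_i^2\,\mathbf 1\{z_i\in\cdot\}]$ and $p_i=d\mu_i/d\mathrm{vol}$.

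**Upper layers.** Define the backpropagation kernels by $w^L_{ij}=G^L_{ij}$ and

$$w^l_{ij}(x,y)=\sum_{a,a'\in\mathcal I_{l+1}}w^{l+1}_{aa'}(x,y)\,\kappa_0\big(\rho_{l+1}(x_{l+1,a},y_{l+1,a'})\big)\,G^l_{i-a,j-a'} .$$

For independent $x,y\sim\mu$, let $\bar w_{ij}(z,z')$ be the mean of $w^l_{ij}(x,y)$ given $x_{l,i}=z$ and $y_{l,j}=z'$. At the last layer, $\bar w_{ij}=G^L_{ij}$.

To each fibre $\zeta$ we attach a positive semidefinite matrix, indexed by the pairs $(i,z)\in\mathcal I_l\times\zeta$:

$$W_l(\zeta)_{(i,z),(j,z')}=\sqrt{p_i(z)\,p_j(z')}\;\bar w_{ij}(z,z')\,b_l(z,z').$$

**Theorem 3.1 (Spectrum of convolutional kernels).** *Let $\mathcal K$ be the RFK or NTK of any network in Definition 2.1. With $D=D_l$, $\gamma=D/(D+2\nu)$ and $\omega_D$ the volume of the unit ball of $\mathbb R^D$, set*

$$\mathcal A_l=\frac{\omega_D\,c_{\nu,D}^{\gamma}}{(2\pi)^D}\int_{\mathcal M_l}\mathrm{Tr}\big[W_l(\zeta)^\gamma\big]\,d\mathcal H^D(\zeta),\qquad c_{\nu,D}=\frac{2^{D+2\nu}\,\pi^{(D-3)/2}\,\Gamma(\nu+D/2)}{2\nu+1}.\tag{1}$$

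*(i) Under (A), $0<\mathcal A_L<\infty$ and*

$$\lambda_n(T)\sim(\mathcal A_L/n)^{1+2\nu/d_{\rm eff}(L)}.$$

*(ii) Under (B), for every $1\le l\le L$, $0<\mathcal A_l<\infty$ and*

$$\lambda_n(T_l)\sim(\mathcal A_l/n)^{1+2\nu/d_{\rm eff}(l)}.$$

The proof is in Appendices A and B. It shows that the small eigenvalues of sector $l$ come from the high-degree part of the nonlinearity of layer $l$. Earlier layers are equally rough, but they vary along fewer directions and so produce fewer eigenvalues. The roughness of later layers averages out, leaving only the weight $\bar w$.

When the harmonic basis exists, the proof also identifies individual eigenvalues (Appendix C).

**Corollary 3.2 (Prefactors for hierarchical kernels).** *Consider the networks of CFW with $L\ge2$, uniform spherical inputs and any $s\ge2$. Fix $\eta>0$. Let $\mathbf k$ vanish outside a window $i$ of layer $l$ and satisfy $k_u\ge\eta\|\mathbf k\|$ inside it. Uniformly as $\|\mathbf k\|\to\infty$, its eigenvalue satisfies*

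$$\Lambda_{\mathbf k}\sim\frac{c_{\nu,D_l}\,\beta_l\,\bar w_l}{|R_l|^{\nu}\,|\mathbb S^{s-1}|^{|R_l|}}\;\|\mathbf k\|^{-2\nu-d_{\rm eff}(l)}.\tag{2}$$

*Here $\beta_l=1$ for the RFK and $\beta_l=l$ for the NTK. For $l\ge2$, $\bar w_l=\bar w_{ii}(z,z)$, and in particular $\bar w_L=1/|I_L|$. For $l=1$, $\bar w_1=\bar w_{ii}(z,z)+(-1)^k\bar w_{ii}(z,-z)$. These numbers are positive and do not depend on $i$ or $z$.*

## 4 Generalisation in the teacher-student setting

Let the target be a centred Gaussian field with covariance $\mathcal K$. For the RFK, this is the output of the infinitely wide network at initialisation. We observe the target at $n$ independent points drawn from $\mu$, with independent Gaussian noise of variance $\sigma^2$. The optimal predictor is the posterior mean, which is kernel ridge regression with $\mathcal K$. Let $\mathcal E(n)$ be its expected squared $L^2(\mu)$ error.

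**Corollary 4.1 (Optimal learning curves).** *Assume (A), and let $D=d_{\rm eff}(L)$ and $\gamma=D/(D+2\nu)$.*

*(i) If $\sigma>0$ and $\mu$ has bounded support, then*

$$\mathcal E(n)\sim\frac{\pi\gamma}{\sin\pi\gamma}\,\mathcal A_L\Big(\frac{\sigma^2}{n}\Big)^{2\nu/(D+2\nu)}.$$

*(ii) If $\sigma=0$, then $\mathcal E(n)\ge(1-o(1))\frac{D}{2\nu}\mathcal A_L^{1/\gamma}\,n^{-2\nu/D}$. The squared error at a fresh test point is $O(n^{-2\nu/D})$ in probability.*

The proof is in Appendix D. CFW argued from a spectral-bias ansatz that random deep hierarchical teachers suffer from the curse of dimensionality. Part (ii) proves this for all the architectures and distributions considered here.

## 5 Examples

**Overlapping filters on Gaussian inputs.** Take Euclidean inputs, $L\ge2$, diagonal $G^l$, $|I_L|=1$ and $G^L=1$. Then $\Sigma_L(x,x)=x^\top\Omega x$, where the diagonal matrix $\Omega$ counts weighted paths from each pixel to the output.

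By induction, the feature map $\phi_L$ of Appendix A is injective and satisfies $\|d\phi_L(x)v\|^2=v^\top\Omega v$. Also $\Theta_L(x,x)=L\Sigma_L(x,x)$. Hence the fibres are points, and the Riemannian metric is the round one in the variable $y=\Omega^{1/2}x/|\Omega^{1/2}x|\in\mathbb S^{d-1}$. For standard Gaussian $x$, a radial integration gives

$$W_L(y)=\frac{\beta_L\,d}{|\mathbb S^{d-1}|\sqrt{\det\Omega}}\,(y^\top\Omega^{-1}y)^{-(d+2)/2}.$$

The overlaps therefore enter the leading asymptotics only through the path counts.

**Pooling at the readout.** Suppose that the $p=|I_L|$ windows of the last layer have the same law, as for stationary inputs. Then $W_L$ is the tensor product of $G^L$ with a matrix that does not depend on the readout, so

$$\mathcal A_L\propto\mathrm{Tr}\big[(G^L)^\gamma\big].$$

Normalise $\mathrm{Tr}\,G^L=1$. The trace above is $p^{1-\gamma}$ for $G^L=\mathrm{Id}/p$ and $1$ for global average pooling. In the setting of Corollary 4.1(i), the pooled teacher is thus learnt with asymptotically $p$ times fewer examples. A gain equal to the size of a symmetry group is known for invariant kernels (Bietti et al., 2021; Tahmasebi & Jegelka, 2023). Here no group needs to act on the inputs.

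**The restriction on directions in Corollary 3.2.** Take $s=2$, $L=2$ and two pixels, and write $t_u=x_u\cdot y_u$. As power series, the RFK dominates a positive multiple of $\kappa_1(t_1)\kappa_1(t_2)$ coefficientwise, and the NTK dominates one of $t_1\kappa_0(t_1)\kappa_1(t_2)$. Hence $\Lambda_{(k,1)}\ge c\,k^{-2\nu-1}$ for even $k$. The decay $\|\mathbf k\|^{-2\nu-2}$, which CFW state for $s=2$ without a condition on the direction, fails along this sequence.

## 6 Conclusions and outlook

The exponents identified by CFW govern the ordered spectrum well beyond tree architectures and uniform data. At fixed receptive fields, overlaps, pooling and the input density affect only the constant (1).

Our results hold at fixed architecture and give no rate of convergence. The sector statement is proved only under (B), and biases and max pooling are not covered. It would also be useful to treat data of intrinsic dimension below $d_{\rm eff}(L)$, where we expect several layers to contribute to the leading term.

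## Appendix A. Feature maps of convolutional kernels

### A.1 Construction and local expansion

On a separable Hilbert space, let $g$ be the centred Gaussian process with $\mathbb E\,g(a)g(a')=\langle a,a'\rangle$. Define the square-integrable random variables

$$\chi(a)=\sqrt2\,\mathbf 1\{g(a)>0\},\qquad\psi(a)=\chi(a)g(a).$$

If $a$ and $a'$ have cosine $t$, then $\langle\chi(a),\chi(a')\rangle=\kappa_0(t)$ and $\langle\psi(a),\psi(a')\rangle=\|a\|\|a'\|\kappa_1(t)$.

Set $\phi_1(z)=z$ and $\phi_{l+1}(z)=\sum_iA^l_i\otimes\psi(\phi_l(z_{l,i}))$. Then $\phi_l$ is a Lipschitz feature map of $\Sigma_l$. Since $\kappa_1\ge0$, $G^l_{ij}\ge0$ and $G^l_{ii}>0$, induction gives $\|\phi_l(z)\|\ge c|z|$.

Next set $U_1(z)=z$ and $U_{l+1}(z)=\sum_iA^l_i\otimes F_l(z_{l,i})$. With $a=\phi_l(z)$, the map $F_l$ and an operator $B_l(z)$ are defined by

$$\begin{aligned}
\text{RFK:}&\quad F_l(z)=\psi(a),& B_l(z)u&=\chi(a)g(u);\\
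\text{NTK:}&\quad F_l(z)=\big(\psi(a),\ \chi(a)\otimes U_l(z)\big),& B_l(z)u&=\big(0,\ \chi(a)\otimes u\big).
\end{aligned}$$

Then $\mathcal K(x,y)=\langle U_{L+1}(x),U_{L+1}(y)\rangle$. The maps $\phi_l,U_l,F_l$ are continuous and positively homogeneous of degree one. Put

$$\Delta_l(z',z)=F_l(z')-F_l(z)-B_l(z)\big(U_l(z')-U_l(z)\big).$$

**Lemma A.1.** *Let $z,y\ne0$ lie in a bounded set, and let $|z'-z|,|y'-y|\le t\le1$.*

*(a) $\|\Delta_l(z',z)\|^2\le Ct^{2\nu}/|z|$.*

*(b) If $|\rho_l(z,y)|<1$, then $|\langle\Delta_l(z',z),\Delta_l(y',y)\rangle|\le C_{z,y}\,t^{2\nu+1}$.*

*(c) $B_l$ is bounded and norm-continuous away from $0$, and $B_l(z)^*B_l(y)-\kappa_0(\rho_l(z,y))\mathrm{Id}$ has finite rank.*

*Proof.* Let $a=\phi_l(z)$ and $a'=\phi_l(z')$. For the RFK, $\Delta_l=(\chi(a')-\chi(a))g(a')$. For the NTK, the first component of $\Delta_l$ has norm $O(t)$, and the second is $(\chi(a')-\chi(a))\otimes U_l(z')$.

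Embed the images under $\phi_l$ of the four points isometrically in $\mathbb R^4$. There $g(v)=\varrho\,\omega\cdot v$, with $\omega$ uniform on $\mathbb S^3$ and independent of $\varrho$. On the event $\chi(a)\ne\chi(a')$, both $|\omega\cdot a|$ and $|\omega\cdot a'|$ are at most $Ct$. The slab $|\omega\cdot a|\le Ct$ has probability $O(t/\|a\|)$, which gives (a). Two such slabs with non-collinear normals intersect with probability $O(t^2)$, which gives (b).

Boundedness and continuity in (c) follow from the slab bound and Cauchy–Schwarz. For the NTK, the stated difference is zero. For the RFK, it vanishes on every $u$ orthogonal to $\phi_l(z)$ and $\phi_l(y)$, by independence of orthogonal Gaussian coordinates. ∎

The same computation shows that $\psi$ is $C^1$ away from zero, with isometric derivative $u\mapsto\chi(a)g(u)$. So $\phi_l$ is $C^1$ where $\mathfrak m>0$.

Iterating the definition of $\Delta_l$ gives, when $\mathfrak m(x)>0$,

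$$U_{L+1}(x')-U_{L+1}(x)=\mathcal B_0(x)(x'-x)+\sum_{l=1}^L\sum_{i\in\mathcal I_l}\mathcal B_{l,i}(x)\,\Delta_l(x'_{l,i},x_{l,i}).\tag{3}$$

All the operators in (3) are uniformly bounded and norm-continuous. They satisfy $\mathcal B_{L,i}f=A^L_i\otimes f$ and

$$\mathcal B_{l,i}(x)f=\sum_a\mathcal B_{l+1,a}(x)\,B_{l+1}(x_{l+1,a})\,(A^l_{i-a}\otimes f).$$

By Lemma A.1(c) and induction,

$$\mathcal B_{l,i}(x)^*\mathcal B_{l,j}(y)=w^l_{ij}(x,y)\,\mathrm{Id}+\text{finite rank}.\tag{4}$$

For the NTK the finite-rank term is zero. Thus $w^l$, which is common to both kernels, is a positive semidefinite kernel.

The analogous expansion of $F_l$, together with Lemma A.1(a), gives for $z,z'\in M_l$ with $|z'-z|\le t$

$$F_l(z')=(\text{an affine function of }z'\text{ depending on }z)+O\big(t^\nu\,\mathfrak m(z)^{-1/2}\big).\tag{5}$$

### A.2 Pooling does not reduce the dimension

Let $M_l^\circ$ be the open set of $z\in M_l$ where $\mathfrak m(z)>0$ and $d\phi_l(z)$ is injective on $(\mathbb R^s)^{R_l}$. Put

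$$\zeta_l=\frac{\phi_l\otimes\phi_l}{\sqrt2\,\|\phi_l\|^2},\qquad\text{so that}\qquad\|\zeta_l(z)-\zeta_l(z')\|=\mathrm d(z,z').$$

**Lemma A.2.** *The set $M_l^\circ$ has full measure. On it, $\zeta_l$ is a $C^1$ immersion with at most countable fibres.*

*Proof.* Let $z\in M_l^\circ$. If $d\zeta_l(z)v=0$, then $d\phi_l(z)v$ is proportional to $\phi_l(z)=d\phi_l(z)z$, so $v$ is proportional to $z$. Since $z$ is not tangent to $M_l$, the map $\zeta_l$ is an immersion. It is therefore locally bi-Lipschitz, and its fibres are countable.

We prove full measure by induction, the case $l=1$ being clear. For almost every $z\in M_{l+1}$, all normalised windows of layer $l$ lie in $M_l^\circ$. The law of one window given another has no atoms, and fibres are countable. Hence the vectors $a_i=\phi_l(z_{l,i})$ are almost surely pairwise non-collinear.

Suppose that $d\phi_{l+1}(z)v=0$, and put $u_i=d\phi_l(z_{l,i})v_{l,i}$. Then $\sum_iA^l_i\,\chi(a_i)g(u_i)=0$ almost surely. View $g$ as a Gaussian vector in the span of all the $a_i$ and $u_i$. The sum is linear on each chamber cut out by the distinct hyperplanes $a_i^\perp$, so each linear piece is identically zero. Two pieces adjacent across $a_i^\perp$ differ by $\sqrt2A^l_i\,g(u_i)$. Hence $u_i=0$, and so $v_{l,i}=0$, for every $i$. The windows cover $R_{l+1}$, so $v=0$. ∎

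### A.3 The high-degree part

The series of $\arcsin$ and the identity $\kappa_1'=\kappa_0$ give

$$\kappa_0(t)=\tfrac12+\sum_{n\ge0}a_nt^{2n+1}\quad(\nu=\tfrac12),\qquad\kappa_1(t)=\tfrac t2+\sum_{n\ge0}a_nt^{2n}\quad(\nu=\tfrac32).$$

The two sequences are positive, and each satisfies

$$a_n\sim\alpha\,n^{-1-\nu},\qquad\alpha=\frac1{(2\nu+1)\pi^{3/2}} .$$

For $N\ge1$, let $\Pi=\Pi_N$ be the projection onto the Hermite polynomials in $g$ of degree at least $2N$. For the NTK, $\Pi$ acts on the factor $\chi$ in the second component of $F_l$ and annihilates the first component. Note that $\Pi_N\to0$ strongly. By Mehler's formula, Hermite degree $m$ contributes the term $t^m$ of the series. Therefore

$$\langle\Pi F_l(z),\Pi F_l(z')\rangle=b_l(z,z')\sum_{n\ge N}a_n\,\rho_l(z,z')^{2n}.\tag{6}$$

In particular, $\|\Pi F_l\|^2\le CN^{-\nu}$ on $M_l$.

**Lemma A.3.** *For $z,z'\in M_l$ with $|z'-z|\le t$ and $t$ small, $\|(\mathrm{Id}-\Pi)\Delta_l(z',z)\|^2\le CN^{1/2}t^{2\nu+1}$.*

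*Proof.* Write $\hat a=a/\|a\|$. Up to isometries,

$$(\mathrm{Id}-\Pi)\chi(a)=\bigoplus_{m<2N}\sqrt{c_m}\,\hat a^{\otimes m},\qquad(\mathrm{Id}-\Pi)\psi(a)=\|a\|\bigoplus_{m<2N}\sqrt{c'_m}\,\hat a^{\otimes m},$$

with $c_m=O(m^{-3/2})$ and $c'_m=O(m^{-5/2})$. Along a unit-speed great circle, the first two derivatives of $\hat a^{\otimes m}$ have squared norms $m$ and $3m^2-2m$.

For $\|a\|$ bounded above and below, the first derivative of the first map and the second derivative of the second map thus have squared norm $O(N^{1/2})$. Apply Taylor's formula on the segment from $\phi_l(z)$ to $\phi_l(z')$. The remaining NTK component has norm $O(t)$. ∎

## Appendix B. Proof of Theorem 3.1

Fix $l$, with $l=L$ in part (i), and write $M=M_l$ and $D=D_l$.

### B.1 Two tools

Let $n(\delta,X)$ count the singular values of $X$ above $\delta$. We use Ky Fan's inequalities

$$n(\delta+\delta',X+X')\le n(\delta,X)+n(\delta',X'),\qquad n(\delta\delta',XX')\le n(\delta,X)+n(\delta',X').$$

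A Hilbert-valued function $\Xi$ on a measure space defines the operator $\mathrm{Op}(\Xi):v\mapsto\langle\Xi(\cdot),v\rangle$ into $L^2$. Its Hilbert–Schmidt norm is $\|\Xi\|_{L^2}$. Note that $T=\mathrm{Op}(U_{L+1})\mathrm{Op}(U_{L+1})^*$.

**Lemma B.1 (Local approximation).** *Let a Borel set $E\subset M$ carry a finite measure, and let $t\le1$. Suppose that for almost every $z\in E$ there is a subspace of dimension at most $r$ that lies within distance $e(z)$ of every $\Xi(z')$ with $z'\in E$, $|z'-z|\le t$. Then*

$$n(\delta,\mathrm{Op}(\mathbf 1_E\Xi))\le Cr\,t^{-D}+\delta^{-2}\|e\|^2_{L^2(E)} .$$

*Proof.* Partition $E$ into at most $Ct^{-D}$ cells of diameter at most $t$. In each cell of positive measure, choose an admissible point where $e^2$ is at most its mean over the cell. Project $\Xi$, on that cell, onto the subspace of the chosen point. The resulting operator has rank at most $Crt^{-D}$, and the Hilbert–Schmidt error is at most $\|e\|_{L^2(E)}$. ∎

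**Lemma B.2 (Averaging).** *Let $\pi$ be a finite measure on a compact metric space, and let $B(\omega)$ be a norm-continuous family of operators. Let $\xi_n$ be uniformly bounded measurable vector functions with $\langle\xi_n(\omega),\xi_n(\omega')\rangle\to0$ for almost every pair $(\omega,\omega')$. Then $\int B\xi_n\,d\pi\to0$ in norm.*

*Proof.* For each Borel set $S$, dominated convergence gives $\|\int_S\xi_n\,d\pi\|^2\to0$. Approximate $B$ uniformly by simple functions. ∎

### B.2 Reduction to windows

Define $J:\bigoplus_{i\in\mathcal I_l}L^2(\mu_i)\to L^2(\mu)$ by $Jf=\sum_ir_if_i(z_i)$. Each component $J_i$ is an isometry.

*In part (i)*, set $\Xi_i(z)=A^L_i\otimes F_L(z)$, $\bar B_i=\mathcal B_{L,i}$ and $Y=J$. By homogeneity, $\mathrm{Op}(U_{L+1})=Y\,\mathrm{Op}(\Xi)$.

*In part (ii)*, write $x=(z,\omega)$, where $z$ is window $i$ and $\omega$ collects the other pixels. The conditional density $q(z,\omega)$ of $\omega$ with respect to $\mu^0$ is $C^2$. Set

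$$\Xi_i(z)=\int U_{L+1}(z,\omega)\,q(z,\omega)\,d\mu^0(\omega),\qquad\bar B_i(z)=\int\mathcal B_{l,i}(z,\omega)\,q(z,\omega)\,d\mu^0(\omega).$$

Then $\mathrm{Op}(\Xi)=J^*\mathrm{Op}(U_{L+1})$.

In part (ii) the range of $J$ is the whole range of $P_l$. To see this, note that the norms of $L^2(\mu)$ and $L^2(\mu^0)$ are equivalent. Under the product measure $\mu^0$, each term in the Hoeffding decomposition of a function in the range of $P_l$ depends on a single window.

Thus $J$ has closed range, and the pseudoinverse $(J^*J)^+$ is bounded. With $Y=J(J^*J)^+$ we get $P_l\,\mathrm{Op}(U_{L+1})=Y\,\mathrm{Op}(\Xi)$ and $Y^*Y=(J^*J)^+$.

In both parts, $Y$ is bounded, and functional calculus gives

$$Y^*Y-\mathrm{Id}=Z\,(J^*J-\mathrm{Id})\quad\text{with }Z\text{ bounded}.\tag{7}$$

Put $X_h=h^{-\nu-D/2}\mathrm{Op}(\Xi)$. We will prove that

$$\lim_{h\to0}h^D\,n(1,YX_h)=\mathcal A_l .\tag{8}$$

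### B.3 Isolating the leading term

Call a function of $z'\in M$ *lower-order* if it is a constant plus a linear function of $z'$ and of the features $F_{l'}$ of the windows of $z'$ with $l'<l$. The linear map may depend on $z$ and $N$, but its norm must be uniformly bounded. For instance, $U_l(z')$ is lower-order.

**Lemma B.3.** *Let $|z'-z|\le t$. The estimate (5) holds with $\Xi_i$ in place of $F_l$. Moreover,*

$$\Xi_i(z')=\bar B_i(z)\Delta_l(z',z)+\text{lower-order}+\text{error},$$

*where the error has norm at most $t^\nu o_t(z)$, and $o_t\to0$ in $L^2(\mu_i)$ as $t\to0$.*

*Proof.* In part (i), this follows from (5) and the definition of $\Delta_L$, with no error.

In part (ii), write

$$\Xi_i(z')=\int U_{L+1}(z,\omega)\,q(z',\omega)\,d\mu^0+\int\big[U_{L+1}(z',\omega)-U_{L+1}(z,\omega)\big]\,q(z',\omega)\,d\mu^0 .$$

The first integral is affine in $z'$ up to $O(t^2)$. In the second, replacing $q(z',\omega)$ by $q(z,\omega)$ costs $O(t^{1+\min(1,\nu)})$, by (3). Both errors are $o(t^\nu)$. Now insert (3). Lemma A.1(a) gives the first claim.

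For the second claim, sort the windows $(l',j)$ in (3) into three groups.

- The window $(l,i)$ contributes $\bar B_i(z)\Delta_l(z',z)$.
- A window strictly contained in it has $l'<l$. Its $\Delta_{l'}$ does not depend on $\omega$, so its contribution is lower-order.
- Any other window contains a pixel of $\omega$.

Consider a window of the third group, with $z,\omega,\omega'$ independent under $\mu^0$. The windows $(z,\omega)_{l',j}$ and $(z,\omega')_{l',j}$ almost surely lie in $M^\circ_{l'}$, and the law of the second given the first has no atoms. By Lemma A.2, they almost surely satisfy $|\rho_{l'}|<1$.

Fix a $z$ for which this holds for almost all $(\omega,\omega')$. Take any sequences $t_n\to0$ and $z'_n$ with $|z'_n-z|\le t_n$. By Lemma A.1(a,b), Lemma B.2 applies to $\xi_n=t_n^{-\nu}\Delta_{l'}$. The contribution of this window is therefore $o(t^\nu)$, uniformly in $z'$, for almost every $z$. It is also uniformly $O(t^\nu)$, so dominated convergence concludes. ∎

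Apply Lemma B.1 with $t=Qh$, using the first claim. For every Borel set $S\subset M$ and every $Q>0$,

$$\limsup_{h\to0}h^Dn(\delta,\mathbf 1_SX_h)\le CQ^{-D}+C\delta^{-2}Q^{2\nu}\sum_i\int_S\mathfrak m^{-1}\,d\mu_i .\tag{9}$$

The integrals are finite by the moment condition.

Now fix a compact set $E\subset M_l^\circ$ on which all the $p_i$ are bounded. Constants may depend on $E$. For $\varepsilon>0$, set

$$N=\lceil\varepsilon h^{-2}\rceil,\qquad X_{h,\varepsilon}=h^{-\nu-D/2}\,\mathrm{Op}\big((\mathbf 1_E\,\bar B_i\,\Pi_NF_l)_i\big).$$

By (6), $\|\Pi F_l\|\le C_\varepsilon h^\nu$, so $\|X_{h,\varepsilon}\|^2_{HS}\le C_\varepsilon h^{-D}$.

**Lemma B.4.** *For every $\delta>0$,*

$$\lim_{\varepsilon\to0}\ \limsup_{h\to0}\ h^D\,n(\delta,\mathbf 1_EX_h-X_{h,\varepsilon})=0 .$$

*Proof.* Let $\eta\le1\le Q$, and let $z,z'\in E$ satisfy $|z'-z|\le Qh$. By the definition of $\Delta_l$, the difference $\Pi\Delta_l(z',z)-\Pi F_l(z')$ is lower-order. By uniform continuity, $(\bar B_i(z)-\bar B_i(z'))\Pi F_l(z')=o(h^\nu)$.

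Lemmas B.3 and A.3 then show that $\Xi_i(z')-\bar B_i(z')\Pi F_l(z')$ is lower-order, up to an error of norm at most

$$h^\nu\big(C\varepsilon^{1/4}Q^{\nu+1/2}+o_h(z)\big).$$

Here $o_h\to0$ in $L^2(\mu_i)$ at fixed $\varepsilon$ and $Q$.

It remains to approximate the lower-order term. As $z'$ varies, each of its normalised windows of layer $l'<l$ stays in a ball of radius $CQh$ in $M_{l'}$. For small $h$, $\mathfrak m$ is bounded below on this ball. Since $D_{l'}\le D-1$, the ball is covered by $C(Q/\eta)^{D-1}$ balls of radius $\eta h$. Apply (5) on each of them and use homogeneity. The lower-order term then lies within $C(\eta h)^\nu$ of a subspace of dimension $C(Q/\eta)^{D-1}$.

Lemma B.1 now bounds the upper limit in $h$ by

$$CQ^{-1}\eta^{1-D}+C\delta^{-2}\big(\eta^{2\nu}+\varepsilon^{1/2}Q^{2\nu+1}\big).$$

Let $\varepsilon\to0$, then $Q\to\infty$, then $\eta\to0$. ∎

### B.4 Decoupling the windows

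Fix $\varepsilon$. Let $S_h$ be the operator on $\bigoplus_iL^2(\mu_i)$ with kernel

$$S_h(i,z;j,z')=h^{-D-2\nu}\,\mathbf 1_E(z)\mathbf 1_E(z')\,\bar w_{ij}(z,z')\,\langle\Pi F_l(z),\Pi F_l(z')\rangle .$$

**Lemma B.5.** *Both $X_{h,\varepsilon}^*(Y^*Y-\mathrm{Id})X_{h,\varepsilon}$ and $X_{h,\varepsilon}X_{h,\varepsilon}^*-S_h$ have trace norm $o(h^{-D})$.*

*Proof.* Put $\xi_h=h^{-\nu}\mathbf 1_E\Pi F_l$. These functions are uniformly bounded. By (6), $\langle\xi_h(z),\xi_h(z')\rangle\to0$ unless $z$ and $z'$ lie in the same fibre.

For $i\ne j$, the operator $J_j^*J_i$ maps $\bar B_i\xi_h$ to

$$z\longmapsto\frac{\mathbb E[\,r_ir_j\,\bar B_i(z_i)\xi_h(z_i)\mid z_j=z\,]}{\mathbb E[\,r_j^2\mid z_j=z\,]} .$$

For almost every $z$, this is an integral of $\bar B_i\xi_h$ against a finite measure without atoms. Fibres are countable, so it tends to zero by Lemma B.2. Its norm is dominated by $C_\varepsilon J_j^*r_i\in L^2(\mu_j)$. Hence

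$$\|(J^*J-\mathrm{Id})X_{h,\varepsilon}\|_{HS}=o(h^{-D/2}),$$

and (7) gives the first claim.

For the second claim, let $v_i(z)$ be a continuous feature map of the kernel $\bar w$. The operators $X_{h,\varepsilon}X_{h,\varepsilon}^*$ and $S_h$ have feature maps $h^{-D/2}\bar B_i\xi_h$ and $h^{-D/2}v_i\otimes\xi_h$. Partition $E$ into finitely many cells on which all $\bar B_i$ and $v_i$ oscillate by at most $\eta$. Replace them by their values at one point of each cell. This changes both operators by at most $C_\varepsilon\eta h^{-D}$ in trace norm.

The remaining difference consists of finitely many blocks with kernels $h^{-D}\langle\xi_h(z),K\xi_h(z')\rangle$. Each $K$ is a fixed operator of the form $\bar B_i^*\bar B_j-\bar w_{ij}\mathrm{Id}$. By (4), it is an integral of a norm-continuous family of finite-rank operators, so it is compact. The block has trace norm at most $C_\varepsilon h^{-D}\|\Pi_NK\Pi_N\|$. This is $o(h^{-D})$, because $\Pi_N\to0$ strongly. Let $\eta\to0$. ∎

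### B.5 Counting eigenvalues

Let $W_E(\zeta)$ be the restriction of $W_l(\zeta)$ to the indices with $z\in E$. For $u\in\mathbb R^D$, define

$$\varphi_\varepsilon(u)=\alpha\int_\varepsilon^\infty\tau^{-1-\nu}e^{-\tau|u|^2}\,d\tau .$$

Its Fourier transform is positive and strictly decreasing in $|\xi|$, and as $\varepsilon\downarrow0$

$$\hat\varphi_\varepsilon(\xi)=\alpha\pi^{D/2}\int_\varepsilon^\infty\tau^{-1-\nu-D/2}e^{-|\xi|^2/4\tau}\,d\tau\ \uparrow\ c_{\nu,D}\,|\xi|^{-D-2\nu}.\tag{10}$$

**Lemma B.6.** *For every $t>0$,*

$$\lim_{h\to0}h^Dn(t,S_h)=(2\pi)^{-D}\iint n\big(t,\hat\varphi_\varepsilon(\xi)W_E(\zeta)\big)\,d\xi\,d\mathcal H^D(\zeta),$$

*and the limit is continuous in $t$.*

*Proof.* Recall that $\rho_l^2=1-\mathrm d^2$. By (6),

$$|S_h(i,z;j,z')|\le C_\varepsilon h^{-D}e^{-\varepsilon\,\mathrm d(z,z')^2/h^2}.\tag{11}$$

Convergence of Riemann sums gives

$$h^{-2\nu}\sum_{n\ge N}a_n(1-\mathrm d^2)^n\to\varphi_\varepsilon(u)\quad\text{whenever }\mathrm d/h\to|u|.\tag{12}$$

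Finitely many charts on which $\zeta_l$ is bi-Lipschitz cover $E$. So fibres meet $E$ in a bounded number of points, and

$$\mu_j\{z'\in E:\mathrm d(z,z')\le r\}\le Cr^D\quad\text{for all }z\text{ and }r .$$

With (11) and Schur's test, this bounds $\|S_h\|$ uniformly in $h$. It also shows that the integral of $|S_h(i,z;\cdot)|$ over $\mathrm d>Qh$ tends to zero as $Q\to\infty$, uniformly in $z$ and $h$.

For $m\ge2$, write $\mathrm{Tr}\,S_h^m$ as the cyclic integral of $m$ kernels, and fix its first point $z$. Let $y_1,\dots,y_k$ be the points of $E$ in the fibre of $z$. For almost every $z$, two properties hold.

1. Every $y_a$ is a Lebesgue point of every $p_j\mathbf 1_E$. This is because $\zeta_l$ preserves null sets under images and preimages.
2. The images of the maps $d\zeta_l(y_a)$ coincide. This is because two embedded $C^1$ discs of dimension $D$ have the same tangent space at each density point of their intersection.

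By compactness, for small $h$, every point of $E$ within $\mathrm d$-distance $Qh$ of $z$ lies within $O(Qh)$ of some $y_a$. Around each $y_a$, use coordinates $hu$, where $u$ ranges over the common tangent space. The $\mathrm d$-distance between points with coordinates $hu$ and $hu'$ is $h|u-u'|+o(h)$, even when they lie near different $y_a$.

By (12) and the Lebesgue point property, $h^D$ times the integrand in $d\mathrm{vol}(z)$ converges to

$$\varphi_\varepsilon^{*m}(0)\sum_i(W_E^m)_{(i,z),(i,z)} .$$

It is uniformly bounded by (11). Dominated convergence and the area formula give

$$h^D\,\mathrm{Tr}\,S_h^m\to(2\pi)^{-D}\int\hat\varphi_\varepsilon^{\,m}\,d\xi\int\mathrm{Tr}\,W_E^m\,d\mathcal H^D .$$

The measures $h^D\sum_n\lambda_n(S_h)^2\delta_{\lambda_n(S_h)}$ are supported in a fixed compact interval, and all their moments converge. Hence they converge weakly. The limit has no atom at any $t>0$, because $\hat\varphi_\varepsilon$ is strictly decreasing in $|\xi|$. This gives the claim. ∎

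### B.6 Conclusion

Let $\mathcal A_E$ be the constant (1) with $W_E$ in place of $W_l$. By Lemma B.5 and Ky Fan's inequality, $h^Dn(t,YX_{h,\varepsilon})$ has the same limit as $h^Dn(t^2,S_h)$. By Lemma B.6 and (10), this limit increases to $\mathcal A_Et^{-2\gamma}$ as $\varepsilon\downarrow0$. Lemma B.4 then gives

$$h^Dn(t,Y\mathbf 1_EX_h)\to\mathcal A_E\,t^{-2\gamma}\qquad\text{for all }t>0.$$

Let $E$ increase along compact sets that exhaust $M_l^\circ$ up to a null set. By the min-max principle and monotone convergence, $\mathcal A_E\uparrow\mathcal A_l$. Inequality (9) with $S=E$ bounds $\mathcal A_E$ uniformly, so $\mathcal A_l<\infty$. Inequality (9) with $S=M\setminus E$ and $Q$ large shows that the discarded part is negligible. This proves (8).

For $l'\ge2$ we have $\rho_{l'}\ge0$, so $\kappa_0(\rho_{l'})\ge\frac12$. Hence $\bar w_{ii}>0$, and $\mathcal A_l>0$.

Taking $\lambda=h^{D+2\nu}$ in (8) gives $n(\lambda,T)\sim\mathcal A_L\lambda^{-\gamma}$ in part (i), which is equivalent to the claim.

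In part (ii), it gives $n(\lambda,P_lTP_l)\sim\mathcal A_l\lambda^{-\gamma}$. For $l\ge2$, the same result at layer $l-1$ has a smaller exponent, since $D_{l-1}<D_l$. By Ky Fan's inequality, subtracting $P_{l-1}\mathrm{Op}(U_{L+1})$ from $P_l\,\mathrm{Op}(U_{L+1})$ leaves the asymptotics unchanged. This is the claim for $T_l$. ∎

## Appendix C. Proof of Corollary 3.2

In this setting, induction gives $\|\phi_l\|=1$, $\|d\phi_l(z)v\|^2=|v|^2/|R_l|$ and $b_l(z,z)=\beta_l$. So we may take $E=M$. The fibres are points for $l\ge2$ and pairs $\{\pm z\}$ for $l=1$. For $l=1$ we have $b_1(z,-z)=1$, and strict monotonicity of $\kappa_0$ and $\kappa_1$ gives $\bar w_{ii}(z,z)>\bar w_{ii}(z,-z)$. Independence of $i$ and $z$ follows from symmetry.

**Comparison of operators.** Put $R=X_h-X_{h,\varepsilon}$, so that

$$X_hX_h^*-X_{h,\varepsilon}X_{h,\varepsilon}^*=RX_h^*+X_hR^*-RR^* .$$

By (9), $\limsup_hh^Dn(t,X_h)\to0$ as $t\to\infty$. Ky Fan's inequalities and Lemmas B.4 and B.5 therefore give, for all $\delta>0$,

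$$\lim_{\varepsilon\to0}\ \limsup_{h\to0}\ h^D\,n(\delta,X_hX_h^*-S_h)=0 .\tag{13}$$

The $(i,i)$ blocks of both operators have kernels that depend only on the products $z_u\cdot z'_u$. Both are thus diagonal in the basis of products of spherical harmonics. The block of $X_hX_h^*$ has eigenvalues $h^{-D-2\nu}\Lambda_{\mathbf k}$.

**Eigenvalues of the leading term.** By the Funk–Hecke formula, the block of $S_h$ has eigenvalues

$$\int S_h(i,z;i,z')\prod_u\mathsf P_{k_u}(z_u\cdot z'_u)\,d\mu_i(z').$$

Here $\mathsf P_k(\cos\vartheta)=\mathbb E(\cos\vartheta+\mathrm i\,\omega_1\sin\vartheta)^k$ is the normalised Gegenbauer polynomial, with $\omega$ uniform on $\mathbb S^{s-2}$.

Put $z'=\exp_z(hv)$ and let $h\mathbf k\to\mathbf y$. The product of polynomials tends to an average of plane waves $e^{\mathrm i\xi\cdot v}$ with $|\xi|=|\mathbf y|$. For $l=1$, the point $-z$ contributes as well, with sign $(-1)^k$. By (11) and (12), the eigenvalue converges, locally uniformly in $\mathbf y$, to

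$$\beta_l\bar w_l\,|\mathbb S^{s-1}|^{-|R_l|}\,|R_l|^{D/2}\,\hat\varphi_\varepsilon\big(|R_l|^{1/2}|\mathbf y|\big).$$

As $\varepsilon\to0$, this tends to $C_l|\mathbf y|^{-D-2\nu}$, locally uniformly for $\mathbf y\neq0$. Here $C_l$ is the prefactor in (2).

Fix a box compactly contained in the open positive orthant, and fix the parities of the $k_u$. The labels with these parities and with $h\mathbf k$ in the box have total multiplicity at least $ch^{-D}$. By (13), for every $\delta>0$ and all small $h$, one of them satisfies

$$\big|h^{-D-2\nu}\Lambda_{\mathbf k}-C_l\,|h\mathbf k|^{-D-2\nu}\big|\le\delta .\tag{14}$$

**Monotonicity.** The kernel $\mathcal K$ is a power series in the products $x_u\cdot y_u$, with nonnegative summable coefficients. On $\mathbb S^{s-1}$, the eigenvalue of $t^m$ at degree $k$ is positive if $m-k$ is even and nonnegative, and zero otherwise. Passing from $k$ to $k+2$ multiplies a positive eigenvalue by $(m-k)/(m+k+s)$ (Azevedo & Menegatto, 2014). So, at fixed parities, $\Lambda_{\mathbf k}$ is nonincreasing in each $k_u$.

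Take any sequence of labels as in the corollary, and put $h=1/\|\mathbf k\|$. Along a subsequence, the parities are constant and $h\mathbf k\to\mathbf y$, with all $y_u\ge\eta$. For small $\delta$, apply (14) to the two boxes

$$\prod_u(y_u-2\delta,\,y_u-\delta)\qquad\text{and}\qquad\prod_u(y_u+\delta,\,y_u+2\delta).$$

By monotonicity, $\Lambda_{\mathbf k}$ lies between the two eigenvalues obtained. Letting $\delta\to0$ proves (2). ∎

## Appendix D. Proof of Corollary 4.1

We combine Theorem 3.1 with known arguments: the lower bounds of Micchelli & Wahba (1981) and Opper & Vivarelli (1998), and the exchangeability argument of Mourtada & Rosasco (2022). A related learning-curve formula appears in Le Gratiet & Garnier (2012).

By Theorem 3.1(i), as $\lambda\to0$,

$$\mathcal N(\lambda):=\sum_j\frac{\lambda_j}{\lambda_j+\lambda}=\int_0^\infty\frac{n(\lambda t,T)}{(1+t)^2}\,dt\sim\frac{\pi\gamma}{\sin\pi\gamma}\,\mathcal A_L\,\lambda^{-\gamma}.$$

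Write $U=U_{L+1}$ and $C_n=\sum_{a\le n}U(x_a)\otimes U(x_a)$. For $\sigma>0$, the posterior variance at a fresh point $x$ is

$$V=\sigma^2\langle U(x),(C_n+\sigma^2)^{-1}U(x)\rangle,$$

and $\mathcal E(n)=\mathbb EV$. Operator convexity of the inverse gives

$$\mathbb EV\ge\frac{\sigma^2}n\,\mathcal N(\sigma^2/n).$$

The Sherman–Morrison formula, exchangeability and concavity give

$$\mathbb E\frac V{\sigma^2+V}=\frac{\mathbb E\,\mathrm{Tr}\big[C_{n+1}(C_{n+1}+\sigma^2)^{-1}\big]}{n+1}\le\frac{\mathcal N\big(\sigma^2/(n+1)\big)}{n+1}.\tag{15}$$

**(i)** Fix $\eta>0$. Partition the support of $\mu$ into finitely many cells on which $U$ oscillates by at most $\sqrt{\eta/2}$. Averaging the labels in the cell of $x$ shows that $V\le\eta$ once that cell contains $2\sigma^2/\eta$ training points. Hence $\mathbb P(V>\eta)$ decays exponentially in $n$. Since $V$ is bounded,

$$\mathbb EV\le(\sigma^2+\eta)\,\mathbb E\frac V{\sigma^2+V}+O(e^{-cn}).$$

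Use (15) and let $\eta\to0$. The result matches the lower bound.

**(ii)** Given the training inputs, the posterior mean lies in a subspace of dimension at most $n$ that does not depend on the target. So $\mathcal E(n)\ge\sum_{j>n}\lambda_j$, and Theorem 3.1(i) gives the lower bound.

The noiseless posterior variance is at most $V$, for every choice of $\sigma>0$. Take $\sigma^2=t\,n^{-2\nu/D}$ in (15). This gives $\mathbb P(V>\sigma^2)\le Ct^{-\gamma}$, uniformly in $n$. Markov's inequality, applied conditionally on the inputs, gives the bound in probability. ∎
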